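\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\cS{\mathcal{S}}
\def\bA{\mathbf{A}}
\def\hA{\widehat{\mathbf{A}}}
\def\bL{\mathbf{\Lambda}}
\def\bff{\mathbf{f}}
\def\bl{\boldsymbol{\lambda}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}
\def\diag{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\epf}{\hfill$\blacksquare$\par}

\title{Sharp thresholds for the posterior and fiducial probability\\
of stability in large vector autoregression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

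\begin{abstract}
Bayesian and fiducial analyses of vector autoregression (VAR) models
commonly impose stability by discarding the draws that violate it. We show
that this practice meets a phase transition when the number of series, $p$,
is proportional to the sample size, $n$. With $d$ lags and $n/p$ below
$2d+1$, the flat-prior posterior gives exponentially small probability to
stability for \emph{every} data set. Conditioning on stability then places a
positive fraction of the roots next to the unit circle. The constant $2d+1$
is optimal. More generally, the probability of stability obeys a zero-one law
governed by one computable statistic. We find the limit of this statistic
under any nondegenerate short-memory Gaussian process, with no sparsity and
with the VAR possibly misspecified, and we prove that the least squares fit
itself stays stable whenever $n/p$ exceeds $d$. Explicit thresholds follow for
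the flat prior, for the Minnesota prior, and for the fiducial sampling law of
Williams, Xie and Hannig.

\medskip\noindent\emph{Keywords:} generalized fiducial inference, Minnesota
prior, phase transition, random matrices, stability, vector autoregression.
\end{abstract}

\section{Introduction}\label{intro}

The repeated sampling theory of Bayesian VAR (BVAR) models has been developed
for situations in which the posterior concentrates, either because $p=o(n)$ or
because the transition matrix is sparse. Applications often fall outside both
situations. Twenty quarterly series with four lags already use eighty
regressors per equation, against perhaps two hundred observations. The
posterior then remains diffuse, and one has to ask which features of the true
process it still gets right. The most basic feature is stability, without
which long-horizon forecasts and impulse responses diverge.

The question is built into the $\varepsilon$-admissible subsets (EAS) method of
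Williams, Xie and Hannig (2019). Their $h$-function contains a stability
indicator. The fiducial mass of a graph involves the expectation of this
indicator under a normal--inverse gamma law, which their algorithm estimates
by sampling. They assume no sparsity and admit graphs with up to $np$ edges,
but their theory needs at least $p^{30}=o(n)$. We determine what becomes of
stability for the complete graph when $p$ is of order $n$, under their law and
under the standard BVAR posteriors.

Our first theorem involves no model for the data. If $n/p$ is below $2d+1$,
the flat-prior posterior is almost certain that the system is explosive,
whatever was observed. Discarding explosive draws takes exponentially many
trials per accepted draw, and the accepted draws have order $dp$ near-unit
roots, even for white noise. The second theorem is a zero-one law which
locates the transition for a given data set. The third gives its location in
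repeated sampling, and shows that least squares is stable as long as
$dp\le(1-\delta)n$. The point estimate is therefore right about stability over
a whole range of dimensions in which the posterior is wrong. The range grows
with persistence. For a VAR(1) with transition matrix $.9I_p$, the flat-prior
posterior needs $n>13.8p$.

Truncation to the stable region is used by Cogley and Sargent (2005), and
Heaps (2023) constructs priors supported on that region. Posterior mass
outside it is reported numerically by Heaps et al.\ (2026) and Dunson (2026).
Ghosh, Khare and Michailidis (2019, 2021) prove posterior consistency for
$p=o(n)$ and selection consistency under sparsity. Frequentist work in high
dimension treats cointegration tests (Onatski and Wang, 2018; Bykhovskaya and
Gorin, 2022), the spectrum of sample autocovariances (Bose and Hachem, 2020),
and limits to inferring stability (Costa et al., 2026). That a fiducial or
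flat-prior distribution can be confident of a false assertion goes back to
Stein (1959); see also Balch, Martin and Ferson (2019). We know of no earlier
threshold for the posterior probability of stability.

Let $X_1,\dots,X_n\in\R^p$ be the data. As in Williams et al.\ (2019), put
$X_t=0$ for $t\le0$. Write $k=dp$ and $x_t=(X_t',\dots,X_{t-d+1}')'$, and let
$\Y=(X_1,\dots,X_n)$ and $\X=(x_0,\dots,x_{n-1})$. The working model is
\begin{equation}\label{model}
\Y=A\X+\Sigma^{1/2}\mathcal U,\qquad A=(A_1,\dots,A_d),
\end{equation}
where $\mathcal U$ has independent standard normal entries. Let
$\Phi_A(z)=I-\sum_lA_lz^l$, and let $\bA$ be the $k\times k$ companion matrix
of $A$. The \emph{roots} $\lambda_1,\dots,\lambda_k$ are the eigenvalues of
$\bA$, so that $\det\Phi_A(z)=\prod_i(1-\lambda_iz)$. The model is
\emph{stable} if all roots lie in the open unit disk.

The mechanism is a competition between fit and volume. A root $\lambda$ can be
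reflected to $1/\bar\lambda$ without changing the spectral density. Under the
flat prior this costs at most a factor $|\lambda|^{m}$, where $m=n-k-p$. It
gains a factor $\prod_j|1-\lambda\bar\lambda_j|/|\lambda-\lambda_j|$ in volume,
the product running over the other roots. For $\lambda$ near a point $\bar z$
of the unit circle, the gain is the larger when
\[
\sum_j\frac{1-|\lambda_j|^2}{|1-z\lambda_j|^2}>m .
\]
Each term averages to one over the circle, wherever $\lambda_j$ may be. So
volume wins somewhere as soon as $k>m$, that is, $n<(2d+1)p$.

Section \ref{method} defines the distributions under study and the statistic
that governs them. Section \ref{theory} states the theorems, and Section
\ref{examples} works out explicit thresholds. All proofs are in the Appendix.

\section{Methodology}\label{method}

We write $P$ and $E$ for posterior or fiducial probability and expectation,
and $P_x$ and $E_x$ for their sampling counterparts. The norms $\|\cdot\|$ and
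$\|\cdot\|_F$ are the spectral and Frobenius norms, $M^*$ is the conjugate
transpose, and $\re M=(M+M^*)/2$. An integral without limits is an average over
$\theta\in[0,2\pi]$. The positive constants $c$ and $C$ may change from line to
line, and depend only on the constants in the hypotheses.

\begin{definition}
Let $m\ge0$ be an integer and let $\Lambda,S_0$ be positive semidefinite. The
\emph{conjugate law} of $(\Omega,A)$, where $\Omega=\Sigma^{-1}$, has density
\begin{equation}\label{post}
\pi\propto(\det\Omega)^{\frac{m+k-1}{2}}
\exp\Big\{-\tfrac12\tr\Omega\big[(\Y-A\X)(\Y-A\X)'
+\Phi_A(1)\Lambda\Phi_A(1)'+S_0\big]\Big\}.
\end{equation}
The \emph{flat law} has $\Lambda=S_0=0$ and $m=n-k-p$. The \emph{Minnesota law}
has $d=1$ and $m=n+2$.
\end{definition}

The flat law is the posterior under the usual diffuse prior
$(\det\Sigma)^{-(p+1)/2}$. The Minnesota law is the posterior when $\Sigma$ is
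inverse Wishart with scale $S_0$ and $p+2$ degrees of freedom, and
$\operatorname{vec}A\mid\Sigma\sim
\mathrm N(\operatorname{vec}I,\Lambda^{-1}\otimes\Sigma)$. This is the
conjugate form of the random walk prior of Litterman (1986); see Kadiyala and
Karlsson (1997) and Ba\'nbura, Giannone and Reichlin (2010).

Put $\bL=1_d1_d'\otimes\Lambda$, $V=(\X\X'+\bL)^{-1}$ and
$\widehat A=(\Y\X'+1_d'\otimes\Lambda)V$. Let $S$ be the bracket in
\eqref{post} at $A=\widehat A$. We assume that $V$ exists and $S\succ0$, so
that the law is proper. A draw can then be written as
\begin{equation}\label{draw}
A=\widehat A+\Sigma^{1/2}\,\Xi\,V^{1/2},\qquad
\Sigma=\widehat\Sigma^{1/2}W\widehat\Sigma^{1/2}.
\end{equation}
Here $\Xi$ is a $p\times k$ standard Gaussian matrix, $\widehat\Sigma=S/m$, and
$mW^{-1}$ is an independent standard Wishart matrix with $m+p$ degrees of
freedom (for $m\ge1$).

\begin{definition}
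The \emph{diagonal law} is \eqref{draw} with $\Lambda=S_0=0$, $m=n-k$,
$\widehat\Sigma=\diag(S)/m$, and $mW^{-1}$ diagonal with independent $\chi^2_m$
entries.
\end{definition}

For $d=1$ this is the law under which Williams et al.\ (2019) average their
$h$-function and Jacobian for the complete graph, and from which their
importance samples are drawn.

\begin{definition}
Let $\Psi(z)=(zI,\dots,z^dI)'\,\Phi_{\widehat A}(z)^{-1}$. The \emph{stability
index} is
\[
R_*=\max_{|z|=1}R(z),\qquad R(z)=\tr\big(V\Psi(z)\widehat\Sigma\Psi(z)^*\big).
\]
\end{definition}

The index is computed from the fit alone, before any sampling. Draws will turn
out to be stable when $R_*<1$ and explosive when $R_*>1$.

\section{Theoretical results}\label{theory}

\subsection{Conditions}

Theorem \ref{universal} needs none of the conditions below. Everywhere else
$d$ is fixed and $n,p\to\infty$. The first condition concerns only the observed
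fit, and can be checked on the data.

\begin{condition}\label{regular}
The ratios $p/n$ and $m/n$ and the eigenvalues of $nV$ and $\widehat\Sigma$ lie
in $[1/C,C]$. Also $\|\widehat A\|\le C$, and
$\|\Phi_{\widehat A}(z)^{-1}\|\le C$ for $|z|\le1$.
\end{condition}

The other two are used for repeated sampling, where they imply the first.

\begin{condition}\label{gauss}
The process $(X_t)_{t\ge1}$ is centered Gaussian, and the covariance matrix of
every finite stretch is at least $I/C$. For some $\kappa<1$ and some
autocovariance sequence $\Gamma_h$,
\[
\|\Gamma_h\|\le C\kappa^{|h|},\qquad
\|E_xX_sX_t'-\Gamma_{s-t}\|\le C\kappa^{s+t}.
\]
\end{condition}

This holds for a Gaussian VAR(1) started at zero with $\|A^0\|\le\kappa$ and a
well-conditioned $\Sigma^0$. It does not require sparsity, or that
\eqref{model} be correct.

\begin{condition}\label{regime}
For some $\delta>0$ we have $p\ge\delta n$, and one of the following holds.
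\begin{itemize}
\item The law is diagonal and $k\le(1-\delta)n$.
\item The law is flat and $k+p\le(1-\delta)n$.
\item The law is Minnesota, $p\le(1-\delta)n$, $\|S_0\|\le C$, and the
eigenvalues of $\Lambda/n$ lie in $[1/C,C]$.
\end{itemize}
\end{condition}

The limit of the index is described as follows. Let $\bff(\theta)$ be the
$k\times k$ matrix whose $(a,b)$ block is
$e^{-i(a-b)\theta}\sum_h\Gamma_he^{-ih\theta}$. For $|z|\le1$ put
$\omega(\theta)=1-ze^{i\theta}$, and consider the equation
\begin{equation}\label{dyson}
T^{-1}=(1-z)\frac{\bL}{n}+\int\frac{\omega\,\bff}{1+\varphi\omega},
\qquad\varphi(\theta)=\frac1n\tr\big(T\bff(\theta)\big),\qquad\re T\succ0 .
\end{equation}
It has exactly one solution, by Lemma \ref{resolvent}. Define
\begin{equation}\label{limit}
t(z)=\int\frac{\varphi}{1+\varphi\omega}+\frac{\tr(\bL T)}{n^2},\qquad
R^0(z)=\frac{2n\re t(z)-k}{m},\qquad R^0_*=\max_{|z|=1}R^0(z).
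\end{equation}

\subsection{Results}

We begin by making the reflection argument exact. Let $\bl$ be the set of
roots, which are almost surely distinct and nonzero. For $r\in(0,1]$ and a
subset $I\subseteq\bl\cap\{|z|<r\}$ closed under conjugation, put
$I^r=\{r^2/\bar\lambda:\lambda\in I\}$ and
\[
w_r(I)=\prod_{\lambda\in I}\Bigg[\Big(\frac{|\lambda|}{r}\Big)^{m}
\prod_{\mu\in\bl\setminus I}\frac{|r^2-\lambda\bar\mu|}{r|\lambda-\mu|}\Bigg].
\]
Sums over $I$ run over these subsets.

\begin{lemma}\label{reflect}
For any data, any conjugate law, any $r\in(0,1]$ and any measurable $\phi\ge0$,
\[
E\sum_Iw_r(I)\,\phi\big((\bl\setminus I)\cup I^r,\,I^r\big)
\le E\sum_{J\subseteq\bl}\phi(\bl,J).
\]
\end{lemma}

The proof uses two classical devices: reflection of roots by Blaschke matrices
(see Lippi and Reichlin, 1994) and the minimum-delay property (Robinson, 1962).
The data do not appear in the weights $w_r$. The next lemma says that the
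weights are large for every configuration of roots.

\begin{lemma}\label{weights}
Fix $\delta,\varepsilon\in(0,1)$, and let $m\le(1-\delta)k$ with $k$ large. Let
$\bl$ be any set of $k$ nonzero points of the open unit disk that is closed
under conjugation.
\begin{enumerate}
\item[(a)] $\sum_Iw_1(I)\ge e^{ck}$, where $c=c(\delta)>0$.
\item[(b)] There is $c'=c'(\delta,\varepsilon)>0$ with the following property.
If at most $c'k$ points have modulus at least $e^{-\varepsilon}$, then some
$\lambda\in\bl$ with $|\lambda|<e^{-\varepsilon}$ satisfies
\[
\frac1\varepsilon\int_0^\varepsilon
w_{|\lambda|e^{\tau/2}}(\{\lambda,\bar\lambda\})\,d\tau
\ge e^{\delta\varepsilon k/8}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[explosion for every data set]\label{universal}
For $\delta,\varepsilon\in(0,1)$ there are $c>0$ and $k_0$ such that the
following holds. For all $n,p,d$ with $k=dp\ge k_0$, every data set, and every
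conjugate law with $m\le(1-\delta)k$,
\[
P(\text{stable})\le e^{-ck},
\]
\[
P\big(\text{at least $ck$ roots have modulus above $1-\varepsilon$}
\ \big|\ \text{stable}\big)\ge1-e^{-ck}.
\]
\end{theorem}

For the flat law the hypothesis reads $n\le(2d+1)p-\delta dp$. For the
Minnesota law it reads $n+2\le(1-\delta)p$, and there no choice of $\Lambda$ or
$S_0$ avoids the conclusion. For larger $n$ the answer depends on the data.

\begin{theorem}[zero-one law]\label{zeroone}
Let $P$ be of the form \eqref{draw}, with $W$ of either type and with any
$(\widehat A,V,\widehat\Sigma)$ satisfying Condition \ref{regular}. Fix
$\delta>0$.
\begin{enumerate}
\item[(a)] If $R_*\le1-\delta$, then $P(\text{stable})\to1$.
\item[(b)] If $R_*\ge1+\delta$, then $P(\text{stable})\le e^{-cp}$ for large $p$.
\end{enumerate}
\end{theorem}

Since $(\widehat A,V,\widehat\Sigma)$ is arbitrary, this also covers
normal--inverse Wishart priors outside \eqref{post}, such as those with lag
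decay. Within \eqref{post}, the index depends only on the fitted roots
$\widehat\lambda_i$.

\begin{lemma}\label{poisson}
For a conjugate law with $\|S_0\|\le C$, Condition \ref{regular} implies that,
uniformly in $|z|=1$,
\[
R(z)=\frac1m\sum_{i=1}^k
\frac{1-|\widehat\lambda_i|^2}{|1-z\widehat\lambda_i|^2}+O(1/n).
\]
\end{lemma}

The true roots cannot be substituted here, because least squares is
inconsistent in this regime. The last theorem supplies the correct limit.

\begin{theorem}[repeated sampling]\label{sampling}
Assume Conditions \ref{gauss} and \ref{regime}.
\begin{enumerate}
\item[(a)] With $P_x$-probability tending to one, Condition \ref{regular} holds
and $\max_i|\widehat\lambda_i|\le1-c$. In particular, least squares is stable
when $dp\le(1-\delta)n$.
\item[(b)] For the flat and Minnesota laws, $R_*-R^0_*\to0$ in
$P_x$-probability. Hence $P(\text{stable})\to1$ in $P_x$-probability if
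$\limsup R^0_*<1$. If $\liminf R^0_*>1$, then $P(\text{stable})\le e^{-cp}$ with
$P_x$-probability tending to one.
\end{enumerate}
\end{theorem}

\subsection{Standalone supporting results}

Three lemmas about random matrices underlie Theorems \ref{zeroone} and
\ref{sampling}. The first is a version, for analytic matrix functions, of the
known description of the spectrum of a deformed Gaussian matrix (Ahmadian,
Fumarola and Miller, 2015; Bordenave and Capitaine, 2016). The proof of part
(a) follows the method of Bordenave, Chafa\"i and Garc\'ia-Zelada (2022).

\begin{lemma}\label{zeros}
Let $M(z)$ be a $k\times p$ matrix function, analytic with
$\|M(z)\|^2\le C/p$ on $|z|\le1+1/C$. Assume $M(0)=0$ and
$M(z)^*M(z)\succeq|z|^2I/(Cp)$ for $|z|\le1$. Put $q(z)=\det(I-\Xi M(z))$ and
$\mu=\max_{|z|=1}\|M(z)\|_F^2$.
\begin{enumerate}
\item[(a)] If $\mu\le1-\delta$, then $P(q\text{ has a zero in }|z|\le1)\to0$.
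\item[(b)] If $\mu\ge1+\delta$, then
$P(q\text{ has no zero in }|z|<1)\le e^{-cp}$ for large $p$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{net}
Assume Condition \ref{gauss} and $p\le n$. Let $\mathcal E$ be a linear space of
tuples $b=(b_0,\dots,b_{d+1})$, with $b_l\in\R^p$, of dimension at most
$(1-\delta)n$. For large $n$, with $P_x$-probability at least $1-e^{-cn}$, we
have $\|\Y\|^2\le Cn$ and
\[
\sum_{t=d+2}^n\Big(\sum_lb_l'X_{t-l}\Big)^2\ge cn\|b\|^2
\qquad\text{for all }b\in\mathcal E .
\]
\end{lemma}

For the last lemma, let $Z=(x_1,\dots,x_n)/\sqrt n$. Let $N$ be the $n\times n$
matrix with $N_{st}=1\{s=t+1\}$, and put
\[
D=I-zN,\qquad K=ZDZ'+(1-z)\bL/n .
\]
The proof uses Gaussian integration by parts and a contraction estimate in the
manner of Pastur and Shcherbina (2011) and Hachem, Loubaton and Najim (2007).
The additional step is \eqref{edge}, which shows that the end of the sample
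cannot create an explosive fitted root.

\begin{lemma}\label{resolvent}
Assume Conditions \ref{gauss} and \ref{regime}. Then \eqref{dyson} has a unique
solution, which is continuous on $|z|\le1$ and analytic on $|z|<1$. With
$P_x$-probability tending to one, for all $|z|\le1$, we have $\|Z\|\le C$,
$\|K^{-1}\|\le C$ and
\begin{equation}\label{edge}
|1-e_n'Z'K^{-1}Ze_n|\ge c .
\end{equation}
Moreover, $\sup_{|z|\le1}|n^{-1}\tr[(ZZ'+\bL/n)K^{-1}]-t(z)|\to0$ in
$P_x$-probability.
\end{lemma}

\section{Explicit thresholds}\label{examples}

Let $n/p\to\gamma<\infty$. Say that a law is stable \emph{exactly when} a strict
inequality holds if $P(\text{stable})\to1$ in $P_x$-probability under that
inequality, while under the opposite strict inequality
$P(\text{stable})\le e^{-cp}$ with $P_x$-probability tending to one.

\begin{corollary}\label{thresholds}
Suppose that the data are Gaussian.
\begin{enumerate}
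\item[(a)] For white noise with any nonsingular covariance and $\gamma>d+1$, the
flat law is stable exactly when $\gamma>2d+1$.
\item[(b)] For a VAR(1) with $A^0=aI$, $|a|<1$, any nonsingular $\Sigma^0$ and
$\gamma>2$, the flat law with $d=1$ is stable exactly when
\[
\frac{3(\gamma-1)^2(\gamma-3)}{\gamma+1}>\frac{4|a|}{(1-|a|)^2}.
\]
\item[(c)] For white noise with covariance $I$ and $\gamma>1$, the Minnesota law
with $\Lambda=\ell nI$, $\ell>0$, and $\|S_0\|\le C$ is stable exactly when
$\ell<(\gamma-1)^2/(2\gamma)$.
\item[(d)] For white noise with nonsingular diagonal covariance and $\gamma>1$,
the diagonal law with $d=1$ is stable exactly when $\gamma>(3+\sqrt5)/2$.
\end{enumerate}
\end{corollary}

Part (a) shows that the constant in Theorem \ref{universal} is optimal, and so
white noise is the most favorable case for the flat prior. Solving the cubic
in (b) gives the following values.
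\begin{center}
\begin{tabular}{c|cccc}
$|a|$&0&.5&.9&.98\\ \hline
critical $n/p$&3&4.30&13.8&60.1
\end{tabular}
\end{center}
Least squares is stable in all of these cases as soon as $\gamma>1$. Part (c)
shows that tightening the Minnesota prior eventually makes the posterior
explosive. This happens when the prior precision passes $(n-p)^2/(2p)$.

The threshold in (d) is the square of the golden ratio. The EAS $h$-function
vanishes unless $\|A\|<1$, and this implies stability. Below the threshold,
therefore, an importance sample of subexponential size contains no admissible
draw for the complete graph, with probability tending to one. The cause is the
stability constraint alone, even though the true matrix is zero.

\section{Concluding remarks}

A stability constraint is usually viewed as mild prior information. When
$R_*<1$ it is asymptotically inactive. When $R_*>1$ it selects an
exponentially small part of the posterior. In the range of Theorem
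\ref{universal} that part consists of systems with many near-unit roots, so
persistence reported by the truncated posterior is then no evidence of
persistence in the data. It is worth computing $R_*$ before sampling.

The results have limits. Theorem \ref{universal} uses the zero presample
convention and an unrestricted $\Sigma$, and its constants are far from
optimal. We describe the truncated posterior only in the range of that
theorem. For the diagonal law the zero-one law is general, but we have
evaluated the limit of the index only for white noise. We have not analyzed
reweighting by the fiducial Jacobian, or graphs other than the complete one.
The sampling results assume Gaussian data.

\section{Appendix}

Throughout, $E_1=(I_p,0,\dots,0)'$ is $k\times p$.

\pf{Lemma \ref{reflect}}
Write $\Phi^\#(z)=\Phi(1/(r^2\bar z))^*$, and let $\Theta(\Omega,A)$ be the
Laurent polynomial $\Phi_A^\#\Omega\Phi_A$. It has $p(p+1)/2+pk$ free
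coefficients, the same number as $(\Omega,A)$. Call a point \emph{generic} if
its roots are distinct and nonzero and $\lambda_i\bar\lambda_j\ne r^2$ for all
$i,j$. Almost every point is generic.

\emph{Step 1: the Jacobian.} We claim that the Jacobian of $\Theta$ is a constant
multiple of
\begin{equation}\label{jac}
\mathcal J=(\det\Omega)^k\prod_{i\le j}|1-\lambda_i\lambda_j/r^2| .
\end{equation}
Replacing $A_l$ by $r^{-l}A_l$ reduces the claim to $r=1$. Then $\Theta$ is the
image of $(I,-A)'\Omega(I,-A)$ under the linear map that sums each block
diagonal of a symmetric matrix. The kernel of this map consists of the
matrices $\diag(0,H)-\diag(H,0)$ with $H$ symmetric $k\times k$. It is therefore
enough to find the Jacobian of
\[
(\Omega,A,H)\mapsto(I,-A)'\Omega(I,-A)+\diag(0,H)-\diag(H,0).
\]
Apply to the differential the congruence by
$\big(\begin{smallmatrix}I&A\\0&I\end{smallmatrix}\big)$. This matrix has
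determinant one, and its first $k$ rows are $(E_1,\bA)$. The $(1,1)$, $(1,2)$
and $(2,2)$ blocks of the differential become
\[
d\Omega-E_1'(dH)E_1,\qquad-\Omega\,dA-E_1'(dH)\bA,\qquad dH-\bA'(dH)\bA .
\]
The system is triangular, and the last map has eigenvalues
$1-\lambda_i\lambda_j$ for $i\le j$. This proves \eqref{jac}.

\emph{Step 2: a generic point is determined by $\Theta$ and its roots.} This
holds even for complex $A$ and Hermitian $\Omega\succ0$. Two points with the
same $\Theta$ and the same roots satisfy
$\widetilde\Phi\Phi^{-1}=\widetilde\Omega^{-1}(\widetilde\Phi^\#)^{-1}\Phi^\#\Omega$.
The left side is bounded at infinity, because $A_d$ is invertible. It can have
poles only at the points $1/\lambda_i$. The right side is regular there, because
its nonzero poles are among the $\bar\lambda_j/r^2$. So both sides are constant,
and they equal $I$ at $z=0$.

\emph{Step 3: reflection.} Take a generic $(\Omega,A)$ and put
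$F=\Omega^{1/2}\Phi_A$. For $\lambda\in I$ choose a unit vector $u$ with
$u^*F(1/\lambda)=0$, and multiply $F$ on the left by
\[
U(z)=I-uu^*+uu^*\,\frac{rz-\bar\lambda/r}{1-\lambda z}.
\]
This matrix is analytic with $\|U\|\le1$ on $|z|\le1/r$, and unitary on
$|z|=1/r$. The product $UF$ is a polynomial of degree at most $d$ in which the
root $\lambda$ is replaced by $r^2/\bar\lambda$. Repeat this for every
$\lambda\in I$, call the result $F_I$, and put $\Omega_I=F_I(0)^*F_I(0)$ and
$\Phi_I=F_I(0)^{-1}F_I$. The new point is generic and has the same $\Theta$. Its
complex conjugate has the same $\Theta$ and roots, so it is real by Step 2. Step
2 also shows that the original point and $I$ are determined by the new point
and $I^r$.

\emph{Step 4: comparison of densities.} The trace in \eqref{post} equals
\[
\|\Pi_n(FX)\|^2+\|F(1)\Lambda^{1/2}\|_F^2+\|F(0)S_0^{1/2}\|_F^2 .
\]
Here $X(z)=\sum_{t=1}^nX_tz^t$, the operator $\Pi_n$ truncates a power series
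after degree $n$, and the first norm is the $\ell_2$ norm of the coefficients.
Since $\Pi_n(Uh)=\Pi_n(U\Pi_nh)$ and $\|U\|\le1$ on the closed unit disk, none of
the three terms increases under reflection.

Next, $\det\Omega_I=\det\Omega\prod_{\lambda\in I}(|\lambda|/r)^2$. The product in
\eqref{jac} is multiplied by
\[
\prod_{\lambda\in I}\Bigg[\Big(\frac{|\lambda|}{r}\Big)^{-(k+1)}
\prod_{\mu\in\bl\setminus I}\frac{r|\lambda-\mu|}{|r^2-\lambda\bar\mu|}\Bigg].
\]
The power of $\det\Omega$ in $\pi/\mathcal J$ is $(m-k-1)/2$. Hence reflection
multiplies $\pi/\mathcal J$ by at least $w_r(I)$.

By the area formula, $E\psi$ is a constant multiple of the integral, over values
$Q$ of $\Theta$, of the sum of $\psi\pi/\mathcal J$ over the generic points of
$\Theta^{-1}(Q)$. Apply this to both sides of the asserted inequality. On each
fiber, Step 3 maps the terms on the left injectively to terms on the right, and
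Step 4 compares them.\epf

\pf{Lemma \ref{weights}}
Write $i^*$ for the index of $\bar\lambda_i$.

(a) Let $\varrho(z,w)=|z-w|/|1-z\bar w|$ be the pseudohyperbolic metric, and let
$g=-\log\varrho\ge0$ be the Green function of the disk. With
$a_i=g(\lambda_i,0)$,
\[
\log w_1(I)=\sum_{i\in I}\Big(\sum_{j\notin I}g(\lambda_i,\lambda_j)-ma_i\Big).
\]
Put $\eta=\delta/20$, $L=(1+1/\eta)\log(6/\eta)$ and
$D_i=\{z:g(z,\lambda_i)\ge L+a_i\}$. We first show that for $z\in D_i$ and
$j\ne i$,
\begin{equation}\label{harnack}
\min\{g(z,\lambda_j),L+a_j\}\le(1+\eta)g(\lambda_i,\lambda_j),\qquad
a_i\le(1+\eta)g(z,0).
\end{equation}

Suppose that $\varrho(z,z')\le t\le\eta s/3$, where $s=\varrho(z',w)$. Then
$\varrho(z,w)\ge(s-t)/(1-st)$, and so
\[
g(z,w)-g(z',w)\le\frac{t(1-s^2)}{s-t}\le\eta\,g(z',w).
\]
Take $t=e^{-L}|\lambda_i|\le\eta|\lambda_i|/6$. Since $|z|\ge|\lambda_i|/2$ on
$D_i$, this gives the second inequality in \eqref{harnack}. It also gives the
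first, unless $\varrho(\lambda_i,\lambda_j)<3t/\eta$. In that case
$|\lambda_j|\ge|\lambda_i|/2$ and $g(\lambda_i,\lambda_j)\ge L+a_i-\log(3/\eta)$.
Hence
$L+a_j\le g(\lambda_i,\lambda_j)+\log(6/\eta)\le(1+\eta)g(\lambda_i,\lambda_j)$,
which proves \eqref{harnack}.

Put $u_i=\sum_{j\ne i,i^*}g(\lambda_i,\lambda_j)$. Call $i$ \emph{good} if
$u_i\ge(1-\delta/2)ka_i-2L$, and let $B$ be the set of the other indices. The
function
\[
U(z)=\sum_{j\in B}\min\{g(z,\lambda_j),L+a_j\}
\]
vanishes on the unit circle and is harmonic off $\bigcup_{j\in B}D_j$. For
$i\in B$, $z\in D_i$ and $k\ge15/\delta$, \eqref{harnack} gives
\[
U(z)\le(1+\eta)u_i+2(L+a_i)\le[(1+\eta)(1-\delta/2)k+2]a_i
\le(1-\delta/4)k\,g(z,0).
\]
By the maximum principle, $U\le(1-\delta/4)k\,g(\cdot,0)$ on the whole disk.
Averaging over a circle of radius close to one gives $|B|\le(1-\delta/4)k$. So
the number $k_1$ of good indices is at least $\delta k/4$.

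Form a random $I$ by including each good set $\{i,i^*\}$ independently with
probability $\alpha=e^{-4L-2}\le\delta/2$. The mean of $\log w_1(I)$ is at least
\[
\alpha\sum_{i\text{ good}}[(1-\alpha)u_i-ma_i]\ge-2L\alpha k_1 .
\]
The entropy of $I$ is at least $(k_1/2)\alpha\log(1/\alpha)=(2L+1)\alpha k_1$. By
Jensen's inequality, $\log\sum_Iw_1(I)$ is at least the sum of the mean and the
entropy, and hence at least $\alpha\delta k/4$.

(b) For $0\le\eta\le1/2$, define on the Riemann sphere
\[
\psi_\eta(\zeta)=\frac1\varepsilon\int_0^\varepsilon\log|e^\tau-\zeta|\,d\tau
-\log\max\{|1-\zeta|,\eta\}.
\]
For $\eta>0$ this function is continuous, and it is subharmonic off
$\{|1-\zeta|\le\eta\}$. Also $\psi_\eta(0)=\varepsilon/2$ and
$\psi_\eta(\infty)=0$. Choose $L=L(\varepsilon)$ so that $L+\psi_\eta\ge1$ for
all $\eta$. For $I=\{\lambda_i,\bar\lambda_i\}$, direct substitution gives
\begin{equation}\label{avg}
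\frac1\varepsilon\int_0^\varepsilon\log w_{|\lambda_i|e^{\tau/2}}(I)\,d\tau
=|I|\Big[\sum_{j\ne i,i^*}\psi_0(\lambda_j/\lambda_i)
-\frac\varepsilon4(m+k-|I|)\Big].
\end{equation}

Given $c'>0$, there is $\eta>0$ such that
\begin{equation}\label{harnack2}
L+\psi_\eta(\zeta\xi)\le(1+c')(L+\psi_0(\zeta))
\qquad\text{whenever }|1-\xi|\le\eta .
\end{equation}
To see this, take sequences $\eta\to0$ and $\zeta\to\zeta_0$. If $\zeta_0\ne1$,
the ratio of $L+\psi_\eta(\zeta\xi)$ to $L+\psi_0(\zeta)$ tends to one by
continuity. If $\zeta_0=1$, then $\psi_0(\zeta)\to\infty$, while
$\psi_\eta(\zeta\xi)\le\psi_0(\zeta)+O(1)$ because
$|1-\zeta|\le3\max\{|1-\zeta\xi|,\eta\}$.

Let $B=\{j:|\lambda_j|<e^{-\varepsilon}\}$ and
$U(z)=\sum_{j\in B}[L+\psi_\eta(\lambda_j/z)]$. By the maximum principle, $U$
attains its maximum on the sphere at a point with $|1-\lambda_i/z|\le\eta$ for
some $i\in B$. Compare this maximum with $U(\infty)$, and use \eqref{harnack2}
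with $\xi=\lambda_i/z$. The result is
\[
(1-c')k(L+\varepsilon/2)\le(1+c')\sum_{j\ne i,i^*}
[L+\psi_0(\lambda_j/\lambda_i)]+O(1).
\]
For small $c'$ and large $k$, the sum in \eqref{avg} is therefore at least
$(\varepsilon/2-\delta\varepsilon/8)k$. Since $m+k\le(2-\delta)k$, the right side
of \eqref{avg} is at least $\delta\varepsilon k/8$. Jensen's inequality
completes the proof.\epf

\pf{Theorem \ref{universal}}
Apply Lemma \ref{reflect} with $r=1$, and let $\phi(\bl,J)$ indicate that $J$ is
the set of roots outside the closed unit disk. The right side is one. By Lemma
\ref{weights}(a), the left side is at least $e^{ck}P(\text{stable})$.

For the second claim, let $\phi(\bl,J)$ indicate that $\bl$ is stable and that
$J=\{\mu,\bar\mu\}$ with $r<|\mu|<re^{\varepsilon/2}$. Integrate Lemma
\ref{reflect} against $dr/r$ over $(0,1]$. The right side is at most
$(\varepsilon/2)kP(\text{stable})$.

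Let $\mathcal B$ be the event that $\bl$ is stable and has at most $c'k$ points of
modulus at least $e^{-\varepsilon}$. On $\mathcal B$, keep on the left only the
pair supplied by Lemma \ref{weights}(b), and substitute
$r=|\lambda|e^{\tau/2}$. The reflected pair has modulus $|\lambda|e^\tau<1$, so
$\phi=1$ for $0<\tau<\varepsilon$. Hence
$e^{\delta\varepsilon k/8}P(\mathcal B)\le kP(\text{stable})$. The claim follows
because $e^{-\varepsilon}>1-\varepsilon$.\epf

\pf{Lemma \ref{zeros}}
Distinct minors of $\Xi$ are orthogonal in $L_2$, and a minor of order $j$ has
second moment $j!$. Expanding in minors by the Cauchy--Binet formula gives
\begin{equation}\label{second}
E|\det(I-\Xi M)|^2=\int_0^\infty e^{-v}\det(I+vM^*M)\,dv .
\end{equation}
This is at most $(1-\|M\|_F^2)^{-1}$ when $\|M\|_F<1$. Note also that
$\|M(z)\|_F^2$ is subharmonic, and uniformly Lipschitz on a fixed neighborhood
of the closed unit disk.

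(a) There are fixed $\rho>1$ and $\mu_1<\rho^{-2}$ with $\|M(z)\|_F^2\le\mu_1$ on
$|z|<\rho$. By \eqref{second}, the functions $q(z,s)=\det(I-s\Xi M(z))$ have
bounded second moments on $\{|z|,|s|<\rho\}$. They are therefore tight as random
holomorphic functions.

For fixed $j$, Wick's formula writes $E|\tr(\Xi M)^j|^2$ as a sum over pairings
of $2j$ positions arranged in two cycles. Each term is a product of traces of
words of even length in $M$, $\bar M$ and their transposes. A word of length two
contributes at most $\|M\|_F^2$, and a longer word contributes $O(1/p)$. All
words have length two only if the pairing commutes with the rotation of the two
cycles. There are at most $j+1$ such pairings. Hence
\[
E|\tr(\Xi M(z))^j|^2\le(j+1)\mu_1^j+O(1/p).
\]

Let $q_\infty$ be a subsequential limit in law, and let $b_j(z)$ be the
coefficient of $s^j$ in $\log q_\infty(z,s)$. It is the limit in law of
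$-\tr(\Xi M(z))^j/j$, so $E|b_j(z)|^2\le2\mu_1^j$. Thus $\sum_jb_j(z)s^j$ almost
surely converges in $L_2$ on compact subsets of $\{|z|,|s|<\rho\}$, and hence
locally uniformly. Its exponential is $q_\infty$, which therefore has no zeros.
It follows that $P(\min_{|z|\le1}|q(z,1)|=0)\to0$.

(b) Choose $z_0$ with $1/2\le|z_0|\le1-c$ and $\|M(z_0)\|_F^2\ge1+\delta/2$. Put
$M=M(z_0)$ and $H=I-\Xi M$. We first show that $|\det H|$ is exponentially
large. Since $\log\det(I+vM^*M)\ge(1+\delta/2)v-Cv^2/p$, equation \eqref{second}
gives $E|\det H|^2\ge e^{c_1p}$.

Fix a small $\eta>0$. The function $L_\eta=\log\det(HH^*+\eta^2I)$ is
$C/\eta$-Lipschitz in $\Xi$. By Gaussian concentration,
$c_1p\le\log Ee^{L_\eta}\le EL_\eta+C/\eta^2$. Hence $L_\eta\ge3c_1p/4$ and
$\|\Xi\|\le C\sqrt p$, except with exponentially small probability.

To remove $\eta$, consider the squared distance from a row of $H$ to a fixed
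complex subspace of codimension $j$. It stochastically dominates
$(c/p)\chi^2_j$. Indeed, let $Q$ hold an orthonormal basis of the complement.
The entrywise real part of $MQQ^*M^*$ dominates half of that matrix, so it has
$j$ eigenvalues at least $c/p$. Anderson's inequality removes the mean.

Let $H_1$ consist of all but the last $\lceil\eta p\rceil$ rows of $H$. The trace
of $(H_1H_1^*)^{-1}$ is the sum of the inverse squared distances from each row
to the span of the others (Tao and Vu, 2010). So it is at most $Cp/\eta$, except
with exponentially small probability.

Let $d_j$ be the distance from row $p+1-j$ to the span of the earlier rows. Its
conditional moment $Ed_j^{-1/2}$ is at most $C(p/j)^{1/4}$. By Markov's
inequality, $\sum_{j\le\lceil\eta p\rceil}\log d_j^2\ge-C\eta\log(1/\eta)p$ with
probability at least $1-e^{-\eta p}$. Fischer's inequality gives
$\log\det(H_1H_1^*+\eta^2I)\ge L_\eta-C\eta p$. Combining these bounds, for
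small $\eta$,
\begin{equation}\label{big}
\log|q(z_0)|^2\ge L_\eta-C\eta\log(1/\eta)p\ge c_1p/2,
\end{equation}
except with exponentially small probability.

Since $M(0)=0$, there is a fixed $r_0>0$ with $E|q(z)|^2\le2$ on $|z|=2r_0$. So,
for any fixed $\eta'>0$, we have $\log|q|\le\eta'p$ on $|z|\le r_0$, except with
exponentially small probability. Also $\log|q|\le Cp$ on the unit disk when
$\|\Xi\|\le C\sqrt p$. If $q$ has no zero in the open disk, then $\log q$ is
analytic there and vanishes at $0$. The Borel--Carath\'eodory inequality and the
three circles theorem then give $|\log q(z_0)|\le C(\eta')^cp$. For small
$\eta'$ this contradicts \eqref{big}.\epf

\pf{Theorem \ref{zeroone}}
By \eqref{draw},
\[
\det\Phi_A(z)=\det\Phi_{\widehat A}(z)\,\det(I-\Xi M(z)),\qquad
M(z)=V^{1/2}\Psi(z)\Sigma^{1/2}.
\]
Condition \ref{regular} keeps $\Phi_{\widehat A}^{-1}$ bounded on a disk of fixed
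radius greater than one.

We have $EW=(1+O(1/m))I$, and $m$ is of order $p$. Standard concentration for
Wishart matrices and chi-squared variables then gives two facts, each with
probability at least $1-e^{-cp}$. The eigenvalues of $W$ lie in $[1/C,C]$. For
a given $\eta>0$ and a given $B$ with $\|B\|\le C/p$, we have
$|\tr B(W-I)|\le\eta$.

Apply the second fact to
$B=\widehat\Sigma^{1/2}\Psi(z)^*V\Psi(z)\widehat\Sigma^{1/2}$ on a finite net of
the circle. It gives $\max_{|z|=1}|\,\|M(z)\|_F^2-R(z)|\le\delta/2$. Now apply
Lemma \ref{zeros} conditionally on $W$.\epf

\pf{Lemma \ref{poisson}}
The fitted companion matrix is $\hA=(\sum_{t\le n}x_tx_{t-1}'+\bL)V$. The normal
equations give
\[
E_1SE_1'=V^{-1}-\hA V^{-1}\hA'+x_nx_n'+E_1S_0E_1' .
\]
In particular $\|x_n\|^2\le Cn$. Let $B=(I-z\hA)^{-1}$, which is bounded under
Condition \ref{regular}. Then $\Psi(z)=zBE_1$, and for $|z|=1$,
\[
B(V^{-1}-\hA V^{-1}\hA')B^*=BV^{-1}+V^{-1}B^*-V^{-1}.
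\]
Multiplying by $V$ and taking traces gives
\begin{equation}\label{trace}
mR(z)=2\re\tr(I-z\hA)^{-1}-k+O(1),
\end{equation}
which is the claim.\epf

\pf{Lemma \ref{net}}
The covariance of $\operatorname{vec}\Y$ is at most $CI$, so the usual net
argument gives $\|\Y\|^2\le Cn$.

Fix a unit $b$. The vector $(\sum_lb_l'X_{t-l})_{t=d+2}^n$ is Gaussian. Its
covariance is at least $1/C$ times the Toeplitz matrix with symbol
$\|\sum_lb_le^{il\theta}\|^2$. This symbol is a nonnegative trigonometric
polynomial of degree at most $d+1$ and mean one. By the Fej\'er--Riesz
factorization its geometric mean is at least $4^{-d-1}$. A Toeplitz determinant
of order $j$ is at least the $j$th power of the geometric mean of its symbol.
The density of the vector is therefore at most $C^n$, and its norm is below
$2\eta\sqrt n$ with probability at most $(C\eta)^{n-d-1}$.

Take a union bound over a $c\eta$-net of the unit sphere of $\mathcal E$, which
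has at most $(C/\eta)^{(1-\delta)n}$ points, and choose $\eta$ small.\epf

\pf{Lemma \ref{resolvent}}
Let $\mathsf T(\psi)$ be the $n\times n$ matrix with entries
$\int\psi e^{-i(s-t)\theta}$, so that $D=\mathsf T(\omega)$. We use two facts from
B\"ottcher and Silbermann (1999). First,
$\|\mathsf T(\psi_1)\mathsf T(\psi_2)-\mathsf T(\psi_1\psi_2)\|_F$ is bounded in
terms of the $C^1$ norms of the symbols. Second, a Toeplitz operator on a
half-line is invertible if its symbol is continuous and nonvanishing with
winding number zero. All errors below are uniform in $|z|\le1$ and over
processes satisfying the conditions. Matrix errors are in spectral norm.

\emph{Step 1: invertibility.} Since $\|zN\|\le1$, we have
$\re D\succeq DD^*/2\succeq JJ'/8$, where $J=(I-zN)(I-\bar zN)$ is real. For
$w\in\R^k$ and $t\le n-2$,
\[
\sqrt n\,(w'ZJ)_t=w'\big(x_t-2(\re z)x_{t+1}+|z|^2x_{t+2}\big).
\]
These filters form a space of dimension $k$, and their coefficient norm is at
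least $c\|w\|$. Apply Lemma \ref{net} on a finite net of values of $z$. With
probability at least $1-e^{-cn}$, we get $\|Z\|\le C$ and $\re K\succeq cI$ for
all $|z|\le1$.

Put $G=(K+I/n)^{-1}$. Its norm is always at most $n$, and $G=K^{-1}+O(1/n)$ on
the event just described. On that event $G$ and $Z'GZ$ are $C$-Lipschitz
functions of $Z$, whose covariance is at most $CI/n$. By Lipschitz extension and
Gaussian concentration, any fixed linear functional of them with bounded
nuclear norm is within $n^{-1/3}$ of its mean, except with probability
$Ce^{-cn^{1/3}}$. A net in $z$ makes this uniform. It remains to study
$T_1=E_xG$ and $\Pi=E_xZ'GZ$. Note that $\re T_1\succeq cI$ and $\|T_1\|\le C$.

\emph{Step 2: approximate equations.} Let $\widetilde Z$ be an independent copy of
$Z$. Define $\Delta[B]=\widetilde E\,\widetilde Z'B\widetilde Z$ and
$\cS[B]=\widetilde E\,\widetilde ZB\widetilde Z'$. The bound
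$\|E_xx_sx_t'\|\le C\kappa^{|s-t|}$ implies
\[
\|\cS[B]\|\le C\min\Big\{\max_{s,t}|B_{st}|,\frac{\|B\|_F}{\sqrt n}\Big\},\qquad
\|\widetilde E\,\widetilde Z'B\widetilde Z'\|_F\le\frac Cn\|B\|_F .
\]
By Step 1 and the same decay, $\Delta[G]$ and $\cS[DZ'GZD]$ are within $o(1)$ of
their means.

The derivative of $G$ in the direction $\widetilde Z$ is
$-G(\widetilde ZDZ'+ZD\widetilde Z')G$. Integrate by parts on the first factor in
$E_xZ'GZ$ and in $E_xZDZ'G$. The terms containing $\widetilde Z'B\widetilde Z'$ or
$\widetilde ZB\widetilde Z$ are $O(n^{-1/2})$. With $\Delta=\Delta[T_1]$, what
remains is
\begin{equation}\label{stein}
\Pi=\Delta-\Delta D\Pi+o(1),\qquad
I=\big((1-z)\bL/n+\cS[D-D\Pi D]\big)T_1+o(1).
\end{equation}

Since $p\ge\delta n$, we have $\re\Delta\succeq cI$. So
$I+\Delta D=\Delta(\Delta^{-1}+D)$ has a bounded inverse, and
$\Pi=(I+\Delta D)^{-1}\Delta+o(1)$.

Let $\varphi_1=\tr(T_1\bff)/n$. It is bounded in $C^1$, with
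$\re\varphi_1\ge c$, and $\|\Delta-\mathsf T(\varphi_1)\|_F\le C$. The function
$1+\varphi_1\omega=\varphi_1(1/\varphi_1+\omega)$ is a product of two functions
with real part at least $c$. It is thus bounded away from zero and has winding
number zero. By the first Toeplitz fact,
\[
\big\|(I+\Delta D)^{-1}-\mathsf T\big(1/(1+\varphi_1\omega)\big)\big\|_F\le C .
\]
Substituting in \eqref{stein} shows that $T_1$ satisfies \eqref{dyson} with error
$o(1)$, and that $n^{-1}\tr\Pi=\int\varphi_1/(1+\varphi_1\omega)+o(1)$.

\emph{Step 3: the exact equation.} Fix $n$ and $p$. Apply Step 2 to $j$
independent copies of the process, with sample size $jn$ and with $\Lambda$
replaced by $jI_j\otimes\Lambda$. By orthogonal invariance among the copies, the
mean resolvent has the form $I_j\otimes T^{(j)}$. The functions $T^{(j)}(z)$ are
analytic, uniformly bounded and uniformly Lipschitz. A limit point $T_2$ as
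$j\to\infty$ solves \eqref{dyson} exactly and has the stated regularity. It
satisfies $\re T_2\succeq cI$ and $\|T_2\|\le C$.

To compare $T_1$ and $T_2$, put $h_i=\omega/(1+\varphi_i\omega)$. Then
\[
\re h_i=|h_i|^2\re\varphi_i+\frac{\re\omega}{|1+\varphi_i\omega|^2},\qquad
h_2-h_1=h_1h_2(\varphi_1-\varphi_2).
\]
Define the kernels
\[
s_1(\theta,\theta')=\tfrac1n\tr[\bff(\theta)T_1\bff(\theta')T_1^*],\qquad
s_2(\theta,\theta')=\tfrac1n\tr[\bff(\theta)T_2^*\bff(\theta')T_2].
\]
We have $\int(\re\omega)\bff\succeq cI$, because $w^*\bff w$ dominates $1/C$ times
a nonnegative trigonometric polynomial of degree less than $d$ and mean
$\|w\|^2$. The identities $\re T=T\re(T^{-1})T^*=T^*\re(T^{-1})T$ therefore give
\[
\int s_i(\theta,\cdot)|h_i|^2\re\varphi_i\le(1-c)\re\varphi_i(\theta),
\qquad i=1,2 .
\]

Now use $T_1-T_2=T_1(T_2^{-1}-T_1^{-1})T_2$ and the Cauchy--Schwarz inequality.
They show that
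$\nu=\sup_\theta|\varphi_1-\varphi_2|/(\re\varphi_1\re\varphi_2)^{1/2}$ satisfies
$\nu\le(1-c)\nu+o(1)$. Hence $\varphi_1-\varphi_2\to0$ and $T_1-T_2\to0$, which
proves the trace limit. For two exact solutions the same argument has no error
term, with $c>0$ depending on the solutions. This gives uniqueness.

\emph{Step 4: the end of the sample.} Let $u=(I+\Delta D)^{-1}\Delta e_n$, a vector
of bounded norm. By Steps 1 and 2, \eqref{edge} follows if $|1-u_n|\ge c$.
Suppose instead that $u_n\to1$ along some sequence. Put
$\widetilde u=u-u_ne_n$. Since $De_n=e_n$,
\[
u+\Delta D\widetilde u=(1-u_n)\Delta e_n\to0 .
\]

Reindex time by $t-n\le0$. Pass to a subsequence on which $z$ converges,
$\varphi_1$ converges uniformly to some $\varphi$, and $u$ converges weakly in
$\ell_2$. The limit has $u_0=1$. As $\widetilde u$ is supported on $t\le-1$, the
vector $D\widetilde u$ is its full convolution with the Fourier coefficients of
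$\omega$. So the limit equation is
\[
u+(\varphi\omega)*\widetilde u=0\qquad\text{on }t\le0,
\]
where $*$ denotes convolution with Fourier coefficients. On $t\le-1$ this says
that $\widetilde u$ is in the kernel of a half-line Toeplitz operator with symbol
$1+\varphi\omega$. That symbol has no zeros and has winding number zero, so
$\widetilde u=0$. The equation at $t=0$ then gives $u_0=0$, a
contradiction.\epf

\pf{Theorem \ref{sampling}}
We have
\begin{equation}\label{link}
(I-z\hA)(nV)^{-1}=K-Ze_ne_n'Z' .
\end{equation}
By Lemma \ref{resolvent} and the Sherman--Morrison formula, the right side has a
bounded inverse on $|z|\le1$, with probability tending to one. Taking $z=0$
bounds $nV$, and hence $\widehat A$. It follows that $(I-z\hA)^{-1}$ is bounded on
the closed disk. So is its corner block $\Phi_{\widehat A}(z)^{-1}$, and
$\max_i|\widehat\lambda_i|\le1-c$.

Clearly $\|S\|\le Cn$. For the lower bound on $\widehat\Sigma$, note that
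\[
a'Sa\ge\min_b\big\{\|a'\Y-b'\X\|^2
+\|\Lambda^{1/2}(a-(1_d'\otimes I)b)\|^2\big\}.
\]
For the flat law, apply Lemma \ref{net} to the space of all $(a,b)$, of dimension
$p+k$. For the diagonal law, apply it to each of the $p$ spaces in which $a$ is
a multiple of a coordinate vector. For the Minnesota law and a unit vector $a$,
either $\|a-b\|$ exceeds a small constant or the first term is comparable to
$\|a'(\Y-\X)\|^2$. The latter is at least $cn$ by Lemma \ref{net} in dimension
$p$. This proves (a).

By \eqref{link}, $\tr(I-z\hA)^{-1}=\tr[(ZZ'+\bL/n)K^{-1}]+O(1)$. Part (b) now
follows from \eqref{trace}, Lemma \ref{resolvent} and Theorem
\ref{zeroone}.\epf

\pf{Corollary \ref{thresholds}}
The law of the roots is unchanged by invertible linear transformations of the
data under the flat law, and by diagonal ones under the diagonal law. We may
therefore take $\Sigma^0=I$. Within this proof, $\gamma=n/p$ and $y=p/n$.

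(a) For white noise, shifting $\theta$ conjugates $\bff$ by a unitary matrix. By
uniqueness in \eqref{dyson}, $t(z)$ depends only on $|z|$. Being analytic, it is
constant. At $z=0$, multiplying \eqref{dyson} by $T$ and taking the trace gives
$t=k/n$. Hence $R^0_*=k/m=d/(\gamma-d-1)$.

(b) The case $a=0$ is part (a). Replacing $X_t$ by $(-1)^tX_t$ lets us assume
$a>0$. By uniqueness $T$ is scalar, so $\varphi=\tau/|1-ae^{i\theta}|^2$ with
$\re\tau>0$. The function
\[
Q(w)=(1-aw)(1-a/w)+\tau(1-zw)
\]
has positive real part on $|w|=1$. It therefore has exactly one zero $r=r(z)$ in
the unit disk. Evaluating \eqref{dyson} and \eqref{limit} by residues gives
$t=\tau/(rQ'(r))$ and $y=(1-zr)t$. Put
\[
s=\frac{1+r}{1-r},\qquad\sigma=\frac{1+zr}{1-zr},\qquad
\beta=\frac{(1-a)^2}{4a},\qquad b=2\gamma-1 .
\]
Eliminating $\tau$ by means of $Q(r)=0$ yields
\begin{equation}\label{cubic}
\frac{1+\beta}{s}-\beta s=\frac{2}{b+\sigma},\qquad
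R^0(z)=\frac{\re\sigma}{\gamma-2}.
\end{equation}

For real $z$, uniqueness makes $\tau$ and $r$ real. At $z=1$ we have
$s=\sigma=s_1$, the unique positive zero of the decreasing function
$\chi(s)=1+\beta-\beta s^2-2s/(b+s)$. Here $1<s_1<b$, because
$\chi(1)>0>\chi(b)$. At $z=0$ we have $\sigma=1$, and \eqref{cubic} gives
$1<s<s_1$. Thus $0<r(0)<r(1)$.

We claim that $|r(z)|\le r(1)$ on the disk. If not, then by continuity
$|r(z)|=r(1)$ for some $|z|<1$. Then $s$ lies on the circle with diameter
$[1/s_1,s_1]$, and $\sigma$ lies inside it. So $s\ne s_1$ by \eqref{cubic}, and
\[
\re\frac1{s_1-s}=\frac1{s_1-1/s_1}<\re\frac1{s_1-\sigma}.
\]
Subtract from the first equation of \eqref{cubic} its version at $z=1$, and take
reciprocals. This gives
\[
\frac{s_1}{1+\beta+\beta s_1^2}
\Big[\frac{s_1}{s_1-s}-\frac{1+\beta}{1+\beta+\beta s_1s}\Big]
=\frac{b+s_1}{2}\Big[\frac{b+s_1}{s_1-\sigma}-1\Big].
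\]
Multiply by $s_1-1/s_1$ and take real parts. The left side is less than $s_1^2$.
The right side exceeds $(b+s_1)(b+1/s_1)/2>s_1^2$. This contradiction proves the
claim.

It follows that $R^0_*=s_1/(\gamma-2)$. This is below one exactly when
$\chi(\gamma-2)<0$. Finally,
\[
\chi(\gamma-2)=\frac{\gamma+1}{3(\gamma-1)}-\beta(\gamma-1)(\gamma-3).
\]

(c) Here $\varphi$ is constant in $\theta$, and \eqref{dyson} reads
$y=\ell(1-z)\varphi+\varphi/(1+\varphi)$. Hence $t=y+\ell z\varphi$. With
$u=1/\varphi$ the equation is $yu=\ell(1-z)+u/(1+u)$. Taking real parts gives
$y\re u\ge\re u/(1+\re u)$. So $|\varphi|\le y/(1-y)$, and $\varphi=y/(1-y)$ at
$z=1$. Therefore $R^0_*=y+2\ell y/(1-y)+o(1)$, which gives the stated threshold.

(d) We first show that $\widehat\Sigma$ may be replaced by $I$. Let $\xi'$ be row
$j$ of $\Y$, so that row $j$ of $\X$ is $(N\xi)'$. Let $Q$ project onto the
orthogonal complement of the other rows of $\X$. Then $Q$ is independent of
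$\xi$, and
\[
S_{jj}=\xi'Q\xi-\frac{(\xi'QN\xi)^2}{\xi'N'QN\xi}.
\]
The other rows span a uniformly distributed subspace of $e_1^\perp$, so
$\tr(QN)=o(n)$ in probability. The three quadratic forms concentrate around their
traces, and hence $S_{jj}/m\to1$. By exchangeability and uniform integrability,
$p^{-1}\sum_j|\widehat\Sigma_{jj}-1|\to0$. By \eqref{link}, uniformly in $|z|=1$,
\[
R(z)=n^{-1}\tr(Z'GG^*Z)+o(1)\quad\text{in probability.}
\]

In this case $T=(\varphi/y)I$ with $\varphi=y/(1-y)$. By orthogonal invariance,
$E_xGG^*=(v/y)I$ for a scalar $v$. Let $B=E_xZ'GG^*Z$. Integrate by parts in $B$
and in $E_xZDZ'GG^*$. The concentration and error bounds used for \eqref{stein}
apply unchanged, and give
\[
B=v(I+\varphi D)^{-1}(I+\varphi D^*)^{-1}+o(1),\qquad
(v/y)I=T(I+\cS[DBD^*])T^*+o(1).
\]
For $|z|=1$,
\[
\int\frac1{|1+\varphi\omega|^2}=\frac{1-y}{1+y},\qquad
\int\frac{|\varphi\omega|^2}{|1+\varphi\omega|^2}=\frac{2y^2}{1+y}.
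\]
Thus $v=\varphi^2/y+2yv/(1+y)+o(1)$, and
\[
R_*=\frac{\varphi^2}{y}+o(1)=\frac{\gamma}{(\gamma-1)^2}+o(1)
\quad\text{in probability.}
\]
The limit is below one exactly when $\gamma>(3+\sqrt5)/2$. Theorems
\ref{zeroone} and \ref{sampling}(a) complete the proof.\epf

\end{document}
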